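\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Pl}{\mathcal{P}_{\lambda}(y_0+w)}
\newcommand{\Ph}{\mathcal{P}_{h}(y_0)}
\newcommand{\weakstar}{\stackrel{*}{\rightharpoonup}}
\newcommand{\dm}{\,\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of Exact Sparse Representation Recovery\\ in Convex Optimization}
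\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{2020 Mathematics Subject Classification: 46A55, 49K27, 49N15}
\footnotetext{Keywords: dual certificates, extreme points, Krein--Milman theorem, sparsity, stability}}

\begin{abstract}
\noindent
We give a short proof of the exact sparse representation recovery theorem of Carioni and Del Grande. The theorem concerns a positive combination of $n$ extreme points of the unit ball of a convex regularizer. It states that, under the Metric Non-Degenerate Source Condition (MNDSC) and a linear independence assumption, Tikhonov regularization at low noise has a unique solution, again made of exactly $n$ such points. In our proof a single $n\times n$ linear system gives the uniqueness of the solution, the uniqueness of its representation, and the positivity and convergence of the weights. Apart from compactness, the only tools are the Krein--Milman theorem and projection in a Hilbert space. We need no implicit function theorem, no convergence or stability theory for minimizers, and no weak*-to-strong continuity of the forward operator. The proof works under a weaker, scale-invariant form of the MNDSC, which we verify for smooth families of extreme points.
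\end{abstract}

\section{Introduction}

This paper is about the structure of the minimizers of
\begin{equation}
\inf_{u\in X}\ \frac12\|Ku-y_0-w\|_Y^2+\lambda G(u), \tag{$\Pl$}
\end{equation}
where $K$ is a linear map from a dual Banach space $X$ to a Hilbert space $Y$, the regularizer $G$ is convex and positively $1$-homogeneous, and $w$ is a noise term. When $\lambda$ and $w$ are small, one expects the minimizers to resemble a solution $u_0$ of
\begin{equation}
\inf_{u\in X:\,Ku=y_0}G(u). \tag{$\Ph$}
\end{equation}
The representer theorems of \cite{Boyer,BC} suggest calling $u_0$ \emph{sparse} if $u_0=\sum_{i=1}^n c_0^iu_0^i$, with positive weights $c_0^i$ and extreme points $u_0^i$ of $\{G\leq1\}$. One then asks whether the minimizers of $\Pl$ have the same number of terms.

For the $\ell^1$-norm this question was settled under a condition on a dual certificate by Fuchs \cite{Fuchs}. Duval and Peyr\'e \cite{DP} treated the total variation of measures, and showed that the relevant object is the dual certificate of minimal norm. De Castro, Duval and Petit \cite{DDP} treated the total variation of images by studying the stability of the exposed faces of the unit ball. The result for general $G$ is due to Carioni and Del Grande \cite[Theorem 5.1]{CD}. Further applications appear in \cite{CD2}, and a related analysis of shallow neural networks in \cite{DBC}.

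The theorem of \cite{CD} assumes that $u_0$ satisfies the \emph{Metric Non-Degenerate Source Condition} (MNDSC) and that $Ku_0^1,\dots,Ku_0^n$ are linearly independent. It provides $\alpha,\lambda_0>0$ such that, for parameters in
\begin{equation}\label{eq:N}
N_{\alpha,\lambda_0}=\{(\lambda,w):0\leq\lambda\leq\lambda_0,\ \|w\|_Y\leq\alpha\lambda\},
\end{equation}
the problem $\Pl$ has a unique solution. This solution has a unique representation $\sum_{i=1}^n\tilde c_\lambda^i\tilde u_\lambda^i$, with $\tilde u_\lambda^i$ close to $u_0^i$ and $\tilde c_\lambda^i>0$ close to $c_0^i$. The proof in \cite{CD} first localizes the solutions by Fenchel duality and Choquet's theorem. It then shows that no weight vanishes, using the convergence theory for Tikhonov minimizers \cite{HKPS}. Next, a stability theorem shows that the points $\tilde u_\lambda^i$ move continuously. Finally, an implicit function theorem of Goursat type gives the uniqueness of the weights.

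Our proof never passes to the limit in a sequence of minimizers. All solutions $u$ share the residual $p=(y_0+w-Ku)/\lambda$, and one monotonicity inequality shows that $p$ is close to the minimal-norm dual solution. The vector $p$ determines both $Ku$ and a list of $n$ points that can occur in a representation of $u$. Testing $Ku$ against the \emph{fixed} vectors $Ku_0^i$ gives a linear system for the weights, whose matrix is close to the Gram matrix of these vectors. All assertions of the theorem can be read off from this system.

Several ingredients are borrowed. The concavity argument in Lemma \ref{lem:contact} is that of \cite{DP} and \cite[Lemma 4.6]{CD}. Following exposed faces along a convergent sequence of certificates is the viewpoint of \cite[Section 5]{DDP}, which is the closest to ours in method. Proposition \ref{prop:conv} adapts to noisy data the classical proof that Yosida approximations converge to the minimal section \cite[Proposition 2.6]{Brezis}; compare \cite[Proposition 1]{DP}. Deriving uniqueness from a common residual and independent active columns is standard for the Lasso \cite{Tibshirani}. Our contribution is to combine these ideas so that the remaining machinery of \cite{CD} is not needed.

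Throughout, statements and numbering from \cite{CD} refer to its arXiv version of November 2023. The normalization of the MNDSC in that version forces the points $u_0^i$ to be isolated (Remark \ref{rem:isolated}). Our proof makes no use of this. It assumes only a weaker condition, which allows the extreme points to move, as they do in spike deconvolution.

\subsection{Outline of the paper}
Section \ref{sec:prelim} fixes the setting and records a consequence of the Krein--Milman theorem. Section \ref{sec:min} studies the residual, and Section \ref{sec:local} the points that it selects. The theorem is proved in Section \ref{sec:main}. Section \ref{sec:examples}, which is not needed for the proof, discusses two classes of examples.

\section{Notations and Preliminaries}\label{sec:prelim}

Let $X$ be the dual of a separable real Banach space $X_*$, with pairing $\langle\cdot,\cdot\rangle$. Let $Y$ be a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|=\|\cdot\|_Y$.

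\begin{assumption}[Assumptions on $K$ and $G$]
The map $K:X\to Y$ is linear and weak*-to-weak continuous. The functional $G:X\to[0,+\infty]$ is convex and positively $1$-homogeneous, with $G(0)=0$, and its sublevel sets are weak* compact.
\end{assumption}

The further requirements \cite[Assumptions 2.1(2) and 2.5]{CD} will not be used. For $p\in Y$, the weak* continuous functional $u\mapsto(p,Ku)$ is an element of $X_*$, denoted by $K_*p$. We put
\[
B=\{u\in X:G(u)\leq1\},\qquad \calB=\overline{\operatorname{Ext}(B)}^{\,*}\subset B .
\]
The set $\calB$ is weak* compact and metrizable. We fix a metric $d_\calB$ for its weak* topology, and write $B_\varepsilon(v)\subset\calB$ for the closed ball of radius $\varepsilon$ around $v$.

\begin{definition}[Choquet set]
For $u\in X$, let $C_u$ be the set of finite positive Borel measures $\mu$ on $\calB$ such that $\mu(\calB)=G(u)$ and $\langle\eta,u\rangle=\int_\calB\langle\eta,v\rangle\dm\mu(v)$ for all $\eta\in X_*$. As in \cite{CD}, $u$ is \emph{uniquely representable} if $C_u$ has exactly one element.
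\end{definition}

Consider the closed convex set
\[
Q=\{p\in Y:(p,Kv)\leq G(v)\ \text{ for all }v\in X\}.
\]
Testing the subgradient inequality at $0$ and at $2u$ shows that
\begin{equation}\label{eq:cert}
K_*p\in\partial G(u)\quad\Longleftrightarrow\quad p\in Q\ \text{ and }\ (p,Ku)=G(u).
\end{equation}
In this case we say that $p$ \emph{certifies} $u$. For $p\in Q$ we have $(p,K\cdot)\leq1$ on $B$, and we define the \emph{contact set}
\[
E(p)=\{v\in\calB:(p,Kv)=1\}.
\]
We use the Krein--Milman theorem in its basic form: a non-empty weak* compact convex set is the weak* closed convex hull of its extreme points \cite[Theorem 3.23]{Rudin}.

\begin{lemma}\label{lem:face}
Suppose that $p$ certifies $u$ and that $E(p)$ is finite. Then $C_u\neq\emptyset$, and every $\mu\in C_u$ is concentrated on $E(p)$.
\end{lemma}

\begin{proof}
If $G(u)=0$, the compact set $B$ contains the ray through $u$, so $u=0$ and $0\in C_u$. Otherwise $u/G(u)$ lies in the compact face $\{v\in B:(p,Kv)=1\}$ of $B$. The extreme points of this face are extreme in $B$, so they belong to the finite set $E(p)$. By the Krein--Milman theorem, $u/G(u)$ is a convex combination of them. Multiplying the weights by $G(u)$ gives an element of $C_u$. Finally, every $\mu\in C_u$ satisfies
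\[
\int_\calB\big(1-(p,Kv)\big)\dm\mu(v)=G(u)-(p,Ku)=0,
\]
and the integrand is zero on $E(p)$ and positive elsewhere.
\end{proof}

\section{Minimization Problems}\label{sec:min}

From now on $y_0=Ku_0$, and $u_0$ satisfies the source condition $\operatorname{Im}K_*\cap\partial G(u_0)\neq\emptyset$. The only point of \eqref{eq:N} with $\lambda=0$ is $(0,0)$. There we read $\Pl$ as $\Ph$, as is done in the proof of \cite[Theorem 5.1]{CD}.

\subsection{Optimality conditions and convergence of the residual}

The dual problem of $\Ph$ is the maximization of $(q,y_0)$ over $q\in Q$. By \eqref{eq:cert} and the source condition, its solutions form the non-empty closed convex set
\[
S=\{q\in Q:(q,y_0)=G(u_0)\}.
\]
Let $p_0$ be the element of $S$ of least norm, so that
\begin{equation}\label{eq:minnorm}
(q-p_0,p_0)\geq0\qquad\forall q\in S.
\end{equation}
The \emph{minimal-norm dual certificate} is $\eta_0=K_*p_0$. For $\lambda>0$, let $p_{\lambda,w}$ be the projection of $(y_0+w)/\lambda$ onto $Q$. Equivalently, it maximizes the dual objective $(q,y_0+w)-\frac\lambda2\|q\|^2$ over $Q$. We set $p_{0,0}=p_0$. The dual certificate of $\Pl$ is $\tilde\eta_\lambda=K_*p_{\lambda,w}$.

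\begin{lemma}\label{lem:opt}
Let $\lambda>0$ and $w\in Y$, or let $(\lambda,w)=(0,0)$. Then $\Pl$ has a solution. Every solution $u$ is certified by $p_{\lambda,w}$ and satisfies
\begin{equation}\label{eq:residual}
Ku=y_0+w-\lambda p_{\lambda,w}.
\end{equation}
\end{lemma}

\begin{proof}
If $Ku=y_0$, then $G(u)\geq(p_0,y_0)=G(u_0)$, with equality exactly when $p_0$ certifies $u$. This settles the case $\lambda=0$.

For $\lambda>0$, the objective is weak* lower semi-continuous and has weak* compact sublevel sets, so it attains its minimum. Let $u$ be a minimizer and $p=(y_0+w-Ku)/\lambda$. Comparing $u$ with $u+t(v-u)$, where $0<t<1$, and using the convexity of $G$, we get
\[
G(v)-G(u)\geq(p,K(v-u))-\frac{t}{2\lambda}\|K(v-u)\|^2\qquad\forall v\in X.
\]
Letting $t\to0$ shows that $p$ certifies $u$. Hence
\begin{equation}\label{eq:proj}
(y_0+w-\lambda p,\,q-p)=(q,Ku)-G(u)\leq0\qquad\forall q\in Q,
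\end{equation}
which means that $p=p_{\lambda,w}$.
\end{proof}

\begin{proposition}[Convergence of the residual]\label{prop:conv}
If $(\lambda_k,w_k)\in N_{1/k,1/k}$ for every $k$, then $p_k:=p_{\lambda_k,w_k}$ converges strongly to $p_0$.
\end{proposition}

\begin{proof}
Terms with $\lambda_k=0$ equal $p_0$ and can be ignored. Put $e_k=w_k/\lambda_k$, so that $e_k\to0$, and let $u_k$ solve $\mathcal{P}_{\lambda_k}(y_0+w_k)$. Since $p_0$ certifies $u_0$ and $p_k$ certifies $u_k$, both $(p_0-p_k,y_0)$ and $(p_k-p_0,Ku_k)$ are non-negative. Adding them and using \eqref{eq:residual} gives
\begin{equation}\label{eq:mono}
0\leq(p_0-p_k,y_0)\leq\lambda_k\,(p_k-p_0,\,e_k-p_k).
\end{equation}
In particular $\|p_k-p_0\|^2\leq(p_k-p_0,e_k-p_0)$, so $(p_k)$ is bounded. Every subsequence therefore has a further subsequence that converges weakly to some $q\in Q$. By \eqref{eq:mono} we have $(q,y_0)=(p_0,y_0)$, that is, $q\in S$. Along this subsequence, \eqref{eq:minnorm} yields
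\[
\limsup_k\|p_k-p_0\|^2\leq-(q-p_0,p_0)\leq0. \qedhere
\]
\end{proof}

\section{Localized properties of the certificates}\label{sec:local}

We now show that the contact set of a vector $p\in Q$ near $p_0$ has at most one point near each $u_0^i$, and no other points.

\subsection{Metric Non-Degenerate Source Condition}

Let $\Gamma$ be the set of continuous curves $\gamma:[0,1]\to\calB$ such that $K\gamma$ is twice weakly differentiable on $(0,1)$. Thus there are vectors $(K\gamma)''(t)\in Y$ with $\frac{d^2}{dt^2}(p,K\gamma(t))=(p,(K\gamma)''(t))$ for all $p\in Y$. For a fixed $M>0$, the class $\Gamma_M\subset\Gamma$ of \cite{CD} consists of the curves for which, in addition, $K\gamma$ is of class $C^2$ and $\|(K\gamma)''\|\leq M$.

\begin{definition}[{MNDSC, \cite[Definition 4.2]{CD}}]
An element $u_0=\sum_{i=1}^nc_0^iu_0^i$ satisfies the MNDSC if
\begin{itemize}
\item[$(i)$] $\operatorname{Im}K_*\cap\partial G(u_0)\neq\emptyset$;
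\item[$(ii)$] $E(p_0)=\{u_0^1,\dots,u_0^n\}$;
\item[$(iii)$] there are $\varepsilon_0,\delta>0$ such that, for each $i$, any two distinct points of $B_{\varepsilon_0}(u_0^i)$ are the endpoints of a curve $\gamma\in\Gamma_M$ in this ball with $\frac{d^2}{dt^2}\langle\eta_0,\gamma(t)\rangle<-\delta$ on $(0,1)$.
\end{itemize}
\end{definition}

We only use the following consequence of $(iii)$, obtained by taking $\kappa=\delta/M$:
\begin{itemize}
\item[$(iii^*)$] there are $\varepsilon_0,\kappa>0$ such that, for each $i$, any two distinct points of $B_{\varepsilon_0}(u_0^i)$ are the endpoints of a curve $\gamma\in\Gamma$ with
\begin{equation}\label{eq:scale}
(p_0,(K\gamma)''(t))<-\kappa\,\|(K\gamma)''(t)\|\qquad\forall t\in(0,1).
\end{equation}
\end{itemize}

\begin{remark}\label{rem:isolated}
The difference matters in applications, because $(iii)$ asks for the same $\delta$ however close the endpoints are. If $\gamma$ joins $u_0^i$ to $v\neq u_0^i$ as in $(iii)$, then
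\[
1\geq\langle\eta_0,\gamma(\tfrac12)\rangle\geq\tfrac12\big(1+\langle\eta_0,v\rangle\big)+\tfrac\delta8 ,
\]
so $\langle\eta_0,v\rangle\leq1-\delta/4$. Since $\langle\eta_0,\cdot\rangle$ is continuous, $u_0^i$ is then isolated in $\calB$. Condition $(iii^*)$ imposes no such restriction, as Section \ref{sec:smooth} shows.
\end{remark}

\begin{lemma}\label{lem:contact}
Assume $(i)$, $(ii)$ and $(iii^*)$, and let $p_k\in Q$ converge strongly to $p_0$. Then, for large $k$, there are $v_k^1,\dots,v_k^n\in\calB$ such that
\[
E(p_k)\subset\{v_k^1,\dots,v_k^n\},\qquad v_k^i\weakstar u_0^i\quad\text{as }k\to\infty.
\]
\end{lemma}

\begin{proof}
If $v_k\in E(p_k)$ and $v_k\weakstar v$ along a subsequence, then $(p_0,Kv)=\lim(p_k,Kv_k)=1$, so $v$ is one of the $u_0^i$. As $\calB$ is compact, there are thus radii $\rho_k\to0$ with $E(p_k)\subset\bigcup_iB_{\rho_k}(u_0^i)$.

Take $k$ so large that $\rho_k\leq\varepsilon_0$ and $\|p_k-p_0\|\leq\kappa$. Suppose that $B_{\rho_k}(u_0^i)$ contains two distinct points of $E(p_k)$, and join them by a curve $\gamma$ as in $(iii^*)$. The continuous function $f(t)=(p_k,K\gamma(t))$ satisfies $f(0)=f(1)=1$ and
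\[
f''(t)\leq(p_0,(K\gamma)''(t))+\kappa\|(K\gamma)''(t)\|<0\qquad\forall t\in(0,1).
\]
Hence $f(\frac12)>1$, which contradicts $p_k\in Q$. So $B_{\rho_k}(u_0^i)$ contains at most one point of $E(p_k)$. Call it $v_k^i$, and set $v_k^i=u_0^i$ if there is none.
\end{proof}

\section{Exact Sparse Representation Recovery}\label{sec:main}

The following statement contains \cite[Theorem 5.1]{CD}.

\begin{theorem}[Exact Sparse Representation Recovery]\label{thm:main}
Let $u_0=\sum_{i=1}^nc_0^iu_0^i$, with $c_0^i>0$ and $u_0^i\in\calB\setminus\{0\}$, satisfy the MNDSC, or only $(i)$, $(ii)$ and $(iii^*)$. Suppose that $Ku_0^1,\dots,Ku_0^n$ are linearly independent. Then for every $\varepsilon>0$ there are $\alpha,\lambda_0>0$ with the following property. For each $(\lambda,w)\in N_{\alpha,\lambda_0}$, the problem $\Pl$ has exactly one solution $\tilde u_\lambda$, and
\[
\tilde u_\lambda=\sum_{i=1}^n\tilde c_\lambda^i\tilde u_\lambda^i,\qquad
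C_{\tilde u_\lambda}=\Big\{\sum_{i=1}^n\tilde c_\lambda^i\,\delta_{\tilde u_\lambda^i}\Big\},
\]
where the points $\tilde u_\lambda^i\in B_\varepsilon(u_0^i)\setminus\{0\}$ are distinct, $\langle\tilde\eta_\lambda,\tilde u_\lambda^i\rangle=1$, $\tilde c_\lambda^i>0$ and $|\tilde c_\lambda^i-c_0^i|\leq\varepsilon$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. If no $\alpha,\lambda_0$ worked, the conclusion would fail at some $(\lambda_k,w_k)\in N_{1/k,1/k}$ for every $k$. It is therefore enough to take an arbitrary sequence $(\lambda_k,w_k)\in N_{1/k,1/k}$ and to prove the conclusion for large $k$.

By Proposition \ref{prop:conv}, $p_k:=p_{\lambda_k,w_k}\to p_0$, and hence $z_k:=y_0+w_k-\lambda_kp_k\to y_0$. Let $v_k^1,\dots,v_k^n$ be given by Lemma \ref{lem:contact}, and define $A_k\in\R^{n\times n}$ and $b_k\in\R^n$ by
\[
(A_k)_{ij}=(Ku_0^i,Kv_k^j),\qquad (b_k)_i=(Ku_0^i,z_k).
\]
Then $A_k\to A$ and $b_k\to Ac_0$, where $A$ is the Gram matrix of $Ku_0^1,\dots,Ku_0^n$ and $c_0=(c_0^1,\dots,c_0^n)$. Since $A$ is invertible, so is $A_k$ for large $k$. In particular, the points $v_k^j$ are distinct.

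Let $u$ be any solution of $\mathcal{P}_{\lambda_k}(y_0+w_k)$, and let $\mu$ be any element of $C_u$. By Lemmas \ref{lem:opt} and \ref{lem:face}, both exist, $Ku=z_k$, and $\mu=\sum_jc^j\delta_{v_k^j}$, where $c^j=0$ unless $v_k^j\in E(p_k)$. Thus $u=\sum_jc^jv_k^j$, and testing $Ku=z_k$ against each $Ku_0^i$ gives
\begin{equation}\label{eq:system}
A_kc=b_k .
\end{equation}
The points $v_k^j$, the matrix $A_k$ and the vector $b_k$ do not depend on $u$ or $\mu$. Hence $u$ and $\mu$ are unique. Moreover, $c=A_k^{-1}b_k\to c_0$. For large $k$ we therefore have $|c^j-c_0^j|\leq\varepsilon$, $c^j>0$ and $v_k^j\in B_\varepsilon(u_0^j)$ for every $j$. Finally, $c^j>0$ forces $(p_k,Kv_k^j)=1$, and so $v_k^j\neq0$.
\end{proof}

\begin{remark}
Uniqueness in $C_{\tilde u_\lambda}$ includes uniqueness among finite sums. Indeed, if $\tilde u_\lambda=\sum_ja_jv_j$ with $a_j>0$, $v_j\in\calB$ and $\langle\tilde\eta_\lambda,v_j\rangle=1$, then $\sum_ja_j=\langle\tilde\eta_\lambda,\tilde u_\lambda\rangle=G(\tilde u_\lambda)$. Hence $\sum_ja_j\delta_{v_j}\in C_{\tilde u_\lambda}$.
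\end{remark}

\begin{remark}
The system \eqref{eq:system} replaces four separate steps of \cite{CD}: the uniqueness lemma for $\Ph$ (Lemma 4.5 there), the compactness argument for the positivity of the weights (the second half of Lemma 4.6), the stability theorem (Theorem A.2), and the implicit function theorem (Theorem A.3). The equations for the weights in \cite{CD} involve the products $(K\tilde u_\lambda^i,K\tilde u_\lambda^j)$ of two moving vectors, and are handled through the weak*-to-strong continuity of $K$. In $A_k$ one factor is fixed, so weak convergence suffices. Similarly, the inequality \eqref{eq:mono} replaces Proposition 3.5 and Lemma A.1 of \cite{CD}, the first of which relies on \cite{HKPS}.
\end{remark}

The proof in \cite{CD} also yields continuous dependence on $(\lambda,w)$. We did not need this property, and it follows afterwards from uniqueness.

\begin{proposition}[Continuity]
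In Theorem \ref{thm:main}, let $\varepsilon<\min_ic_0^i$ be so small that the balls $B_\varepsilon(u_0^i)$ are disjoint. Then each map $(\lambda,w)\mapsto(\tilde c_\lambda^i,\tilde u_\lambda^i)\in\R\times\calB$ is continuous on $N_{\alpha,\lambda_0}$.
\end{proposition}

\begin{proof}
Let $(\lambda_k,w_k)\to(\lambda,w)$ in $N_{\alpha,\lambda_0}$, with solutions $u_k=\sum_ic_k^iv_k^i$. By compactness, it suffices to identify the limits $c^i>0$ and $v^i\in B_\varepsilon(u_0^i)$ along a subsequence on which all $c_k^i$ and $v_k^i$ converge. On it, $u_k\weakstar u:=\sum_ic^iv^i$ and $G(u_k)=\sum_ic_k^i\to m:=\sum_ic^i\geq G(u)$.

If $\lambda>0$, the minimality of $u_k$ gives in the limit
\[
\tfrac12\|Ku-y_0-w\|^2+\lambda m\leq\tfrac12\|Kv-y_0-w\|^2+\lambda G(v)\qquad\forall v\in X.
\]
If $\lambda=0$, comparing $u_k$ with $u_0$ gives $Ku_k\to y_0$ and $G(u_k)\leq G(u_0)+\alpha^2\lambda_k/2$, so $Ku=y_0$ and $m\leq G(u_0)$. In both cases $u$ solves $\Pl$ and $m=G(u)$. Thus $\sum_ic^i\delta_{v^i}$ is the unique element of $C_{\tilde u_\lambda}$. As the balls are disjoint, $(c^i,v^i)=(\tilde c_\lambda^i,\tilde u_\lambda^i)$.
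\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Smooth families of extreme points and Radon measures}\label{sec:smooth}

When $\calB$ has a smooth parametrization, $(iii^*)$ follows from the usual condition on a Hessian.

\begin{lemma}\label{lem:chart}
Suppose that for each $i$ there is a homeomorphism $\varphi$ from a convex set $U\subset\R^d$ onto a neighbourhood of $u_0^i$ in $\calB$, such that $K\varphi$ extends to a $Y$-valued $C^2$ map $\Phi$ on an open set containing $U$. Suppose also that the Hessian of $(p_0,\Phi)$ at $\varphi^{-1}(u_0^i)$ is negative definite. Then $(iii^*)$ holds.
\end{lemma}

\begin{proof}
Fix $i$. There are $a,b>0$ and an open ball $W$ around $\varphi^{-1}(u_0^i)$ such that
\[
(p_0,D^2\Phi(x)[h,h])\leq-a|h|^2,\qquad\|D^2\Phi(x)[h,h]\|\leq b|h|^2\qquad\forall x\in W,\ h\in\R^d.
\]
The set $\varphi(U\cap W)$ contains a ball $B_{\varepsilon_0}(u_0^i)$. For distinct $x_1,x_2\in U\cap W$, the curve $\gamma(t)=\varphi(x_1+t(x_2-x_1))$ satisfies \eqref{eq:scale} with $\kappa=a/(2b)$. Now take the smallest $\varepsilon_0$ and $\kappa$ over $i$.
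\end{proof}

For instance, let $X=M(\TT)$ be the space of Radon measures on the torus, let $G$ be the total variation norm, and let $K:X\to L^2(\TT)$ be the convolution with a $C^2$ kernel. Then $\calB=\{\pm\delta_x:x\in\TT\}$. Near $u_0^i=\sigma_i\delta_{x_0^i}$, where $\sigma_i=\pm1$, we take $\varphi(x)=\sigma_i\delta_x$ on a short interval. The hypothesis of Lemma \ref{lem:chart} becomes $\sigma_i\eta_0''(x_0^i)<0$, which is the second-order condition of \cite{DP}. Theorem \ref{thm:main} then gives the recovery of spikes stated in \cite[Section 6.1]{CD}. The curves above are the ones used there. Their second derivatives carry the factor $|x_2-x_1|^2$, which rules out a uniform $\delta$ in $(iii)$ but cancels in \eqref{eq:scale}.

\subsection{Isolated extreme points}

If every $u_0^i$ is isolated in $\calB$, then $(iii)$ holds trivially, as noted in \cite[Remark 4.2]{CD2}. By Remark \ref{rem:isolated}, this is exactly the case covered by the MNDSC with a uniform $\delta$. Here the construction of Fuchs \cite{Fuchs} gives the solution in closed form, and even Proposition \ref{prop:conv} and Lemma \ref{lem:contact} can be avoided.

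\begin{proposition}
Under the assumptions of Theorem \ref{thm:main}, suppose that every $u_0^i$ is isolated in $\calB$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{Ku_0^1,\dots,Ku_0^n\}$. Then $p_0\in V$, and the conclusion of Theorem \ref{thm:main} holds with
\begin{equation}\label{eq:explicit}
\tilde u_\lambda^i=u_0^i,\qquad\sum_{i=1}^n\tilde c_\lambda^i\,Ku_0^i=y_0+Pw-\lambda p_0 .
\end{equation}
In particular, $|\tilde c_\lambda^i-c_0^i|=O(\lambda)$ on $N_{\alpha,\lambda_0}$.
\end{proposition}

\begin{proof}
The set $\calB\setminus E(p_0)$ is compact, $(p_0,K\cdot)<1$ on it, and $K\calB$ is bounded. So there is $\alpha>0$ such that, for all $h\in V^\perp$ with $\|h\|\leq\alpha$, the function $(p_0+h,K\cdot)$ equals $1$ on $E(p_0)$ and is less than $1$ on the rest of $\calB$. By the Krein--Milman theorem it is at most $1$ on $B$, so $p_0+h\in Q$. As $y_0\in V$, we even have $p_0+h\in S$. Applying \eqref{eq:minnorm} to $p_0\pm h$ gives $p_0\in V$.

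The equation in \eqref{eq:explicit} now defines weights $\tilde c_\lambda^i=c_0^i+O(\lambda)$. For small $\lambda_0$ they are positive and within $\varepsilon$ of $c_0^i$. Put $u=\sum_i\tilde c_\lambda^iu_0^i$ and $p=p_0+(w-Pw)/\lambda$, with $p=p_0$ if $\lambda=0$. Then $p\in Q$, $E(p)=E(p_0)$ and $Ku=y_0+w-\lambda p$. Moreover $G(u)\leq\sum_i\tilde c_\lambda^i=(p,Ku)$, so $p$ certifies $u$, and $p=p_{\lambda,w}$ as in \eqref{eq:proj}. By Lemmas \ref{lem:opt} and \ref{lem:face}, every solution has the measurement $Ku$ and a non-empty Choquet set, whose elements are concentrated on $\{u_0^1,\dots,u_0^n\}$. By linear independence, their weights are the $\tilde c_\lambda^i$.
\end{proof}

\section{Conclusions and future perspectives}

Exact sparse representation recovery follows from three facts: the residual converges, contact points do not split, and invertible matrices form an open set. The second-order condition is used only for the second fact. Any other hypothesis that yields the conclusion of Lemma \ref{lem:contact} therefore gives Theorem \ref{thm:main} with the same proof, which may be useful when curves in $\calB$ are hard to describe. When the extreme points move, our argument, like that of \cite{CD}, gives neither a value of $\lambda_0$ nor a rate of convergence. It would be interesting to know which assumptions on $\calB$ lead to the linear rate of \cite{DP}.

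\end{document}
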